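# THE PRICE OF CHOOSING LOCAL BANDWIDTHS AND KERNEL ORDERS FROM THE DATA

Claude

*Autonomous unpublished manuscript*

In the model

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with equidistant design on the circle and Gaussian noise of known variance, we ask how closely one can approach the kernel estimator whose bandwidth function and order are chosen with knowledge of $g$. The values $g(t_i)$ are arbitrary, and $g$ is identified with their trigonometric interpolant. We construct one estimator whose integrated mean squared error is at most $1+Ck^{1/3}\delta^{2/3}$ times that of every estimator with a spline kernel of order $k$ and a bandwidth function of slope $\delta\le ck^{-4}$, apart from a logarithmic multiple of $\sigma^2/n$. The constants are independent of $g$, $n$ and $k$. No estimator can improve on the term $k^{1/3}\delta^{2/3}$ where it dominates the remainder. For a fixed admissible kernel and small bandwidths whose logarithms vary in a Hölder ball, the order of the minimax excess risk is found for every exponent $s$, with a change of regime at $s=1/2$. The upper bounds also cover common compactly supported kernels.

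**1. Introduction.** This paper concerns kernel regression estimators whose bandwidth changes from point to point. The data are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

where $n$ is odd and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known. We close $[0,1]$ to a circle $\mathbb T$, with distance $|t-t'|$ and $L_2$-norm $\|\cdot\|$. Let $\mathcal P_n$ be the space of real trigonometric polynomials of degree less than $n/2$, and let $Y\in\mathcal P_n$ interpolate the data. Until Section 5, $g$ is identified with its own interpolant in $\mathcal P_n$. This puts no restriction on the means in (1.1).

With $K_b=b^{-1}K(\cdot/b)$ and $\widehat K(\omega)=\int K(x)e^{-\mathrm i\omega x}dx$, the kernel estimator is

$$\hat g_K(t,b):=(K_b*Y)(t)=\frac1n\sum_{i=1}^nY_i\sum_{|j|<n/2}\widehat K(2\pi jb)\,e^{2\pi\mathrm ij(t-t_i)}. \tag{1.2}$$

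These are the usual kernel weights, periodized and restricted to the frequencies which the design resolves. We measure the integrated mean squared error (IMSE) of an estimator $\bar g$ in units of $\sigma^2/n$:

$$R(\bar g):=n\sigma^{-2}E\|\bar g-g\|^2 .$$

For a bandwidth function $b:\mathbb T\to[1/n,1]$, let $R(K,b)$ be this risk for the estimator $t\mapsto\hat g_K(t,b(t))$.

Müller and Stadtmüller (1987) showed that for $g\in C^k$ and a kernel of order $k$, the asymptotically best local bandwidths give an IMSE with leading term

$$n^{-2k/(2k+1)}\int_0^1\inf_{\tau>0}\Big\{\frac{\sigma^2}{\tau}\int K^2+\tau^{2k}\beta_K^2\,g^{(k)}(t)^2\Big\}dt,\qquad \beta_K=\frac1{k!}\int x^kK(x)\,dx. \tag{1.3}$$

They also showed that estimated bandwidths retain this advantage in a suitable sense. Their theory fixes the curve and the order, and it does not say how much is lost by estimating the bandwidths. The largest gain over a global bandwidth in their simulation occurred for a curve with a kink, which the theory excludes. They concluded that a final assessment would need a theory in which the order varies with $n$.

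We give such a theory, for finite $n$ and without assumptions on $g$. Two kinds of kernels are considered.

- The *spline kernel* of even order $k$ has $\widehat K(\omega)=1/(1+\omega^k)$ [Silverman (1984)].
- A *standard kernel* is even, Lipschitz and compactly supported, with $\widehat K(\omega)=1$ for real $\omega$ exactly when $\omega=0$. The Epanechnikov and triweight kernels are examples.

The variability of a bandwidth function is measured by its *slope*

$$\operatorname{sl}(b):=\sup_{t\ne t'}\frac{b(t)\log\{b(t)/b(t')\}}{|t-t'|}.$$

It satisfies

$$\sup|b'|\le\operatorname{sl}(b)\le\{1+\log(\max b/\min b)\}\sup|b'|. \tag{1.4}$$

The bandwidths $\tau(t)n^{-1/(2k+1)}$ behind (1.3), with $\tau$ smooth and positive, have slope $O(n^{-1/(2k+1)})$. A small slope also permits $b$ to descend to $1/n$ near a jump.

In Section 3 we construct an estimator $\tilde g$ such that, for every $g$, every spline kernel and every $b$ with $\operatorname{sl}(b)\le ck^{-4}$,

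$$R(\tilde g)\le\big(1+Ck^{1/3}\operatorname{sl}(b)^{2/3}\big)R(K,b)+C\log\big(kR(K,b)\big) \tag{1.5}$$

(Theorem 3.1). Finitely many standard kernels may be included as well. The estimator has the form (1.2), with kernel and bandwidth determined from the data at each $t$. The main tool, proved in Section 2, is that a bandwidth function of small slope cannot owe a small integrated squared bias to accidental cancellation.

In Section 4 we show that the term $k^{1/3}\operatorname{sl}(b)^{2/3}$ is sharp in both the slope and the order. For a fixed admissible kernel, the ideal risk can be attained asymptotically with constant one if and only if the permitted slope tends to zero. If instead $\log b$ varies in a Hölder ball of exponent $s$ and the ideal risk is at most $N$, then the minimax excess risk has the order

$$\rho_s(N):=\begin{cases}N^{1/(2s+1)},&s>1/2,\\ N^{1/2}\log N,&s=1/2,\\ N^{1-s},&s<1/2.\end{cases} \tag{1.6}$$

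Section 5 shows that $\tilde g$ attains (1.3) for all orders at once, the minimax rates under bounded variation constraints, and a nearly parametric rate for piecewise analytic curves. Section 6 contains some comments.

For a global bandwidth, optimality without smoothness assumptions goes back to Stone (1984) and Li (1987), with finite sample versions by Kneip (1994) and Bellec and Yang (2020). The choice of order was studied by Hall and Marron (1988). For local bandwidths, results with exact constants assume a smooth curve [Vieu (1991), Brockmann, Gasser and Herrmann (1993), Hall (1993), Fan et al. (1996)]. Results for general curves lose constant or logarithmic factors [Lepski, Mammen and Spokoiny (1997), Lepski (2015)]. Devroye and Lugosi (2000) proved for densities that unrestricted bandwidth functions cannot be tuned even up to a constant factor. We know of no earlier determination of the minimax excess risk for classes of bandwidth functions. Our construction uses the aggregation method of Dai et al. (2014) and Bellec (2018), which treats finite families of linear estimators. A change of regime like that in (1.6) occurs in misspecified regression [Rakhlin, Sridharan and Tsybakov (2017)].

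**2. Auxiliary results.** Let $\mathcal K$ consist of spline kernels, possibly all of them, and finitely many standard kernels. The order of $K\in\mathcal K$ is always denoted by $k$. Unless stated otherwise, constants $c,C>0$ depend only on the standard kernels in $\mathcal K$.

In Sections 2–4 we divide the data by $\sigma/\sqrt n$. Then $Y=g+\xi$, with $\xi$ standard Gaussian in $\mathcal P_n$. Sums over frequencies extend over $|j|<n/2$.

The Hardy–Littlewood maximal function $f^*$ satisfies $\|f^*\|\le C\|f\|$. Also $|P_b*f|\le f^*\int P$ if $P\ge0$ is a nonincreasing function of $|x|$. For $\kappa\ge1$ put

$$|P|_\kappa:=\int\sup_{|y|\ge|x|}\big(|P(y)|e^{|y|/\kappa}\big)\,dx .$$

Convolution preserves symmetric unimodality, so $|P*P'|_\kappa\le|P|_\kappa|P'|_\kappa$. Let $L=(xK)'$, so that $\widehat L(\omega)=-\omega\widehat K'(\omega)$.

LEMMA 2.1. *There is $C_0\ge3$ such that the following hold for $K\in\mathcal K$ and $\kappa:=C_0k\log^2k$.*

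(i) *There is a function $M$ with $\widehat L=\widehat M(1-\widehat K)$ and $|L|_\kappa,|M|_\kappa\le\kappa$. For spline kernels, $M=kK$ and $|K^{(i)}|_\kappa\le C\log k$ for $0\le i<k$.*

(ii) *For $e^{-2}/n\le b\le e$, with all transforms evaluated at $2\pi jb$,*

$$\frac cb\le V(b):=\sum_j\widehat K^2\le\frac Cb,\qquad\sum_j|\widehat K\widehat L|\le C\Big(\frac1b+k\Big),\qquad\sum_j\widehat L^2\le Ck\Big(\frac1b+k\Big).$$

(iii) *$\|\sup_b|K_b*f|\,\|\le C\|f\|$ for $f\in L_2(\mathbb T)$.*

PROOF. The lower bound for $V$ holds because $\widehat K\ge1/2$ on a fixed neighborhood of $0$.

Let $K$ be standard. Then $\widehat K$ is entire and tends to zero uniformly in horizontal strips. Hence in some strip $|\operatorname{Im}\omega|\le a$ the only zero of $1-\widehat K$ is $0$, and $\widehat L$ vanishes there to the same order. Write

$$\widehat M=\widehat L+\widehat L\widehat K/(1-\widehat K).$$

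The function $L$ is bounded with compact support. The second term is analytic in the strip and integrable on horizontal lines. A shift of contour gives $|M(x)|\le Ce^{-a|x|}$, which proves (i). Parseval's identity gives (ii), and the maximal function gives (iii).

Let $K$ be a spline kernel. Then $\widehat L=k\widehat K(1-\widehat K)$, so $M=kK$ and $L=k(K-K*K)$. In the upper half plane $\widehat K$ has the poles $e^{\mathrm i\pi(2r+1)/k}$, $0\le r<k/2$, with residues of modulus $1/k$. Therefore, for $i<k$,

$$|K^{(i)}(x)|\le\frac1k\sum_re^{-|x|\sin(\pi(2r+1)/k)}\le\min\Big\{\frac12e^{-2|x|/k},\ \frac1{k\sinh(2|x|/k)}\Big\}. \tag{2.1}$$

This implies (i). On $[0,\infty)$ the function $\widehat L$ is unimodal, with maximum $k/4$ and integral at most $\pi/2$. So $\sum_j\widehat L\le C(1/b+k)$, and together with $\widehat K\le\min(1,\omega^{-2})$ this gives (ii).

Since $\widehat K$ decreases from $1$ to $0$, $K_b*f$ is an average of Fourier partial sums $S_mf$. Thus (iii) follows from the Carleson–Hunt inequality $\|\sup_m|S_mf|\,\|\le C\|f\|$ [Hunt (1968)]. □

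We pass to logarithmic bandwidths. For a bounded measurable $u$ put $A_uf(t)=(K_{e^{u(t)}}*f)(t)$, and define

$$B(t,v):=g(t)-(K_{e^v}*g)(t),\qquad B_u(t):=B(t,u(t)).$$

The risk of $A_uY$ is

$$R(u)=\|B_u\|^2+\int V(e^{u(t)})\,dt\ \ge\ \max\Big(1,\ c\int e^{-u}\Big), \tag{2.2}$$

where the last inequality holds in the range of Lemma 2.1(ii). The lemma also yields

$$\|A_u\|_{\rm op}\le C,\qquad\|A_u-A_{\tilde u}\|_{\rm op}\le C\kappa\|u-\tilde u\|_\infty, \tag{2.3}$$

and

$$\partial_vB(\cdot,v)=L_{e^v}*g=M_{e^v}*B(\cdot,v). \tag{2.4}$$

We regard (2.4) as an evolution equation in $v$. The next lemma says that its solution is controlled by its values on any sufficiently flat curve $v=u(t)$.

LEMMA 2.2. *There is $c_1>0$ with the following property. Suppose that*

$$u(t)-u(t')\le c_1\kappa^{-2}\big(1+|t-t'|e^{-u(t)}\big)\qquad\text{for all }t,t'. \tag{2.5}$$

*Then there is a function $F$ with $\|F\|\le C\|B_u\|$ such that, for every $P$,*

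$$|(P_{e^v}*B(\cdot,v))(t)|\le|P|_\kappa F(t)\qquad\text{whenever }|v-u(t)|\le1/\kappa .$$

REMARK. This is a variable bandwidth relative of the strong converse inequalities of Ditzian and Ivanov (1993). The exponential weight used below is a familiar device in propagation estimates.

PROOF. Let $\Lambda=C_1\kappa$, with $C_1$ to be chosen, and take $c_1=1/(eC_1)$. Define

$$q(t,v):=\sup_{t'}\big\{\Lambda|v-u(t')|-\kappa^{-1}e^{-v}|t-t'|\big\}\ \ge\ \Lambda|v-u(t)|.$$

Inequality (2.5) implies the same bound for $|u(t)-u(t')|$. Consequently

$$q(t,v)\le\Lambda|v-u(t)|+1\qquad\text{for }v\le u(t)+1. \tag{2.6}$$

We claim that, for $v'$ between $u(t)$ and $v$,

$$q(t,v')\le q(t,v)-\Lambda|v-v'|+1. \tag{2.7}$$

For $v\le u(t)$ this follows from (2.6). For $v>u(t)$, consider the terms of the supremum defining $q(t,v')$. A term with $u(t')\le v'$ grows by at least $\Lambda(v-v')$ when $v'$ is replaced by $v$. A term with $u(t')>v'$ is at most $1$, because (2.5) gives

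$$u(t')-v'\le u(t')-u(t)\le c_1\kappa^{-2}(1+|t-t'|e^{-v'}).$$

Since $q(t,v)\ge\Lambda(v-v')$, the claim follows.

Put $G(t)=\sup_v|B(t,v)|e^{-q(t,v)}$. This function is bounded because $g\in\mathcal P_n$. From $q(t-xe^v,v)\le q(t,v)+|x|/\kappa$ we obtain

$$|(P_{e^v}*B(\cdot,v))(t)|\le|P|_\kappa\,e^{q(t,v)}G^*(t). \tag{2.8}$$

Integrate (2.4) from $u(t)$ to $v$, using (2.8) with $P=M$ and then (2.7). The result is

$$G\le|B_u|+(e/C_1)G^*.$$

For a large absolute constant $C_1$ this gives $\|G\|\le2\|B_u\|$. By (2.6) and (2.8) we may take $F=e^{C_1+1}G^*$. □

For linear maps $A,A':\mathcal P_n\to L_2(\mathbb T)$, define

$$d(A,A')^2:=E\|(A-A')Y\|^2=\|(A-A')g\|^2+\|A-A'\|_{\rm HS}^2 .$$

LEMMA 2.3. *Write $\eta=\|\tilde u-u\|_\infty$.*

(i) *If $1/n\le e^u\le1$ and (2.5) holds, then*

$$d(A_{\tilde u},A_u)^2\le C\kappa^2R(u)\eta^2\qquad\text{for }\eta\le1/\kappa.$$

(ii) *Let $c_0$ be sufficiently small and $\operatorname{sl}(b)\le c_0k^{-4}$. Then there is $a\in[-1,0]$ such that $u=a+\log b$ satisfies $R(u)\le R(K,b)$ and*

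$$d(A_{\tilde u},A_u)^2\le Ck\,\big(R(K,b)+k\big)\,\eta^2\qquad\text{for }\eta\le c_0^{1/3}k^{-5/3}.$$

PROOF. In both cases Lemma 2.1(ii) and (2.2) give

$$\|A_{\tilde u}-A_u\|_{\rm HS}^2\le Ck(R(u)+k)\eta^2.$$

By (2.4) and Lemma 2.2, $|B_{\tilde u}-B_u|\le\kappa\eta F$. This proves (i).

For small $c_0$, the hypotheses of (ii) imply (2.5) and $\eta\le1/\kappa$. For standard kernels $\kappa$ is bounded, so (ii) follows from (i) with $a=0$.

Now let $K$ be a spline kernel. Put $R=R(K,b)$ and $f(a)=R(a+\log b)$. Since $f>0$ and $f(0)=R$, there is a largest $a\in[-1,0]$ with $f'(a)\le R$, and for this $a$ we have $f(a)\le R$. Let $u=a+\log b$.

Put $X(\cdot,v)=K_{e^v}*B(\cdot,v)$ and $X_u(t)=X(t,u(t))$. Then $\partial_vB=kX$. The inequality $f'(a)\le R$ and Lemma 2.1(ii) yield

$$2k\int B_uX_u\le C(R+k). \tag{2.9}$$

Let $D=e^v\partial_t$ and $m=k/2$. Then $B=X+(-1)^mD^kX$, and therefore

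$$BX=X^2+(D^mX)^2+D\Phi,\qquad\Phi:=\sum_{i<m}(-1)^{m+i}D^iX\,D^{k-1-i}X .$$

The functions $D^iX$ and $\partial_vD^iX$ have the form $P_{e^v}*B$, with

$$P=K^{(i)}\qquad\text{and}\qquad P=(i-k)K^{(i)}+2kK*K^{(i)},$$

respectively. For $|v-u(t)|\le1/\kappa$ and $i<k$, Lemma 2.2 thus gives

$$|D^iX|\le CF\log k,\qquad|\partial_vD^iX|\le CFk\log^2k. \tag{2.10}$$

The derivative of $t\mapsto e^{u(t)}\Phi(t,u(t))$ is $D\Phi+u'e^u(\Phi+\partial_v\Phi)$, and its integral over $\mathbb T$ is zero. Since $|u'|e^u\le c_0k^{-4}$, (2.9) and (2.10) imply

$$\|X_u\|^2\le\int B_uX_u+Ck^{-2}(\log k)^3\|F\|^2\le C(R+k)/k .$$

Finally, (2.10) with $i=0$ gives

$$|B_{\tilde u}-B_u|\le k\eta\big(|X_u|+C\eta Fk\log^2k\big).$$

As $\eta k\log^2k\le Ck^{-1/2}$, assertion (ii) follows. □

**3. Kernel estimators with data-based local bandwidths and orders.** Let $\mathcal A$ be a finite family of linear maps $\mathcal P_n\to L_2(\mathbb T)$ of norm at most $\phi$. Let the members have *lengths* $\ell(A)$ with $\sum_Ae^{-\ell(A)}\le1$. Write $\Pi$ for the projection onto $\mathcal P_n$ and $\operatorname{tr}A$ for the trace of $\Pi A$.

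For a probability vector $\theta$ on $\mathcal A$, put $A_\theta=\sum\theta_AA$ and $S(\theta)=\sum\theta_A\|AY-A_\theta Y\|^2$. With $\gamma=32(1+\phi)^2$, define

$$Q(\theta):=\|Y-A_\theta Y\|^2+2\operatorname{tr}A_\theta+\tfrac12S(\theta)+\gamma\sum_A\theta_A\ell(A). \tag{3.1}$$

The first two terms form the criterion of Rice (1984). The following lemma adapts the argument of Bellec (2018) to a convex set of weights.

LEMMA 3.1. *Let $\hat\theta$ minimize $Q$ over a compact convex set $\Theta$ of probability vectors. Then, for every $\theta\in\Theta$,*

$$R(A_{\hat\theta}Y)\le\sum_A\theta_A\{R(AY)+\gamma\ell(A)\}.$$

PROOF. The function $Q(\theta)-\frac12\|A_\theta Y\|^2$ is affine in $\theta$. Hence

$$Q(\hat\theta)\le Q(\theta)-\tfrac12\|(A_{\hat\theta}-A_\theta)Y\|^2.$$

Moreover,

$$S(\hat\theta)+S(\theta)+\|(A_{\hat\theta}-A_\theta)Y\|^2=\sum_{A,A'}\hat\theta_{A'}\theta_A\|(A'-A)Y\|^2 .$$

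Put $Z(\Delta)=2\langle\xi,\Delta Y\rangle-2\operatorname{tr}\Delta-\frac12\|\Delta Y\|^2$. The last two displays give

$$\|A_{\hat\theta}Y-g\|^2\le\sum_A\theta_A\Big[\|AY-g\|^2+\gamma\ell(A)+\max_{A'}\{Z(A'-A)-\gamma\ell(A')\}\Big]. \tag{3.2}$$

For $\Delta=A'-A$, let $U=\Pi\Delta+(\Pi\Delta)^*-\frac12\Delta^*\Delta$ and $z=(2\Pi-\Delta^*)\Delta g$. Then

$$Z(\Delta)=\langle\xi,U\xi\rangle-\operatorname{tr}U+\langle\xi,z\rangle-\tfrac12d(A',A)^2 .$$

We have $\|U\|_{\rm HS}\le2(1+\phi)\|\Delta\|_{\rm HS}$, $\|z\|\le2(1+\phi)\|\Delta g\|$ and $\|U\|_{\rm op}\le\gamma/4$. Diagonalizing $U$, we find

$$\log Ee^{Z(\Delta)/\gamma}\le\frac{2\|U\|_{\rm HS}^2+\|z\|^2}{\gamma^2}-\frac{d(A',A)^2}{2\gamma}\le-\frac{d(A',A)^2}{4\gamma}. \tag{3.3}$$

By Jensen's inequality, the maximum in (3.2) has expectation at most $\gamma\log\sum_{A'}e^{-\ell(A')}\le0$. □

Next we assign lengths to logarithmic bandwidth functions. Fix any countable set $\mathcal S$ of positive Hölder exponents.

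LEMMA 3.2. *There is a countable set $\mathcal U$ of bounded functions, with lengths satisfying $\sum e^{-\ell(u)}\le1$, such that*

$$H(u,\eta):=\min\{\ell(\tilde u):\tilde u\in\mathcal U,\ \|\tilde u-u\|_\infty\le\eta\}$$

*obeys the following bounds for $0<\eta\le1$.*

(i) *If $u\le0$ is continuous, $\operatorname{sl}(e^u)\le\delta$ and $N=\int e^{-u}$, then*

$$H(u,\eta)\le C\delta N/\eta+C\log(2N/\eta).$$

(ii) *If $s\in\mathcal S$, $0<h\le1$ and $\|u-\log h\|_{C^s}\le1$, then*

$$H(u,\eta)\le C_s\eta^{-1/s}+C\log(2/h).$$

PROOF. We may take $\eta=2^{-j}$. For (i), bisect arcs until $u$ oscillates by at most $\eta$ on each. On an arc $I'$ the oscillation is at most $\delta|I'|/\max_{I'}e^u$. Applied to the parent of a final arc $I\ne\mathbb T$, this shows that $\int_Ie^{-u}\ge\eta/(2\delta)$. So there are $m\le1+2\delta N/\eta$ final arcs.

On each arc, round the midrange of $u$ to $\eta\mathbb Z$. The error is at most $\eta$, and neighboring values differ by at most $2\eta$. Since $-\log N\le\max u\le0$, the first value $i\eta$ satisfies $|i|\le\eta^{-1}\log N+m+1$. Given $(j,i,m)$, there are at most $4^m5^m$ such step functions. Assign them the length

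$$4m+2\log(j+2)+2\log(|i|+2)+C.$$

For (ii), the unit ball of $C^s$ has a uniform $\eta$-net with at most $\exp(C_s\eta^{-1/s})$ elements [Kolmogorov and Tikhomirov (1959)]. Add the constants $i\eta$ to these nets and assign lengths in the same way, with an additional term depending on $s$. □

We can now define the estimator.

*Step 1.* Form the maps

$$A_{u_0}+m(A_{u_1}-A_{u_2}),\qquad K\in\mathcal K,\quad u_0,u_1,u_2\in\mathcal U,\quad m=0,1,2,\dots,$$

with length $\ell(u_0)+\ell(u_1)+\ell(u_2)+2\log(k(m+2))+C$. Keep those of length at most $n^2$ and norm at most $\phi$, where $\phi\ge1$ is the sum of the two constants in (2.3). Add the identity, which corresponds to $b=0$, with length $1$. For large $C$ this is a family $\mathcal A$ as above.

*Step 2.* Let $\Theta$ consist of those $\theta$ for which $A_\theta$ lies in the convex hull of the identity and the members with $m=0$.

*Step 3.* Minimize (3.1) over $\Theta$ and put $\tilde g=A_{\hat\theta}Y$.

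By Step 2, $\tilde g(t)$ is a convex combination of values $\hat g_K(t,b)$ with $b\ge0$. For each $K$ these values form an interval containing $Y(t)$, so their union is an interval. Hence $\tilde g(t)=\hat g_{K_t}(t,\hat b_t)$ for some data-based $K_t\in\mathcal K$ and $\hat b_t\ge0$. No smoothness is claimed for $t\mapsto\hat b_t$.

LEMMA 3.3. *Suppose that $d(A_{\tilde u},A_u)^2\le T\|\tilde u-u\|_\infty^2$ whenever $\|\tilde u-u\|_\infty\le\eta_0$. For some $\alpha>1$ put*

$$\eta_j=2^{-j}\eta_0,\qquad H_j=H(u,\eta_j),\qquad m_j=\lceil2^{\alpha j}\rceil.$$

*Assume that $m_j\kappa\eta_j\le1$ for $1\le j\le J$, and that $3H_J+2\log(k(m_J+2))+C\le n^2$. Then*

$$R(\tilde g)\le\big(R(u)^{1/2}+T^{1/2}\eta_J\big)^2+C\Big\{H_0+\log k+\sum_{j=1}^J\big(Tm_j\eta_j^2+H_j/m_j\big)\Big\}.$$

PROOF. We use a randomized telescoping sum, as in Rhee and Glynn (2015). Let $u_j\in\mathcal U$ attain $H_j$, and write $A_j=A_{u_j}$. Let $\theta$ give mass $1/m_j$ to $A_0+m_j(A_j-A_{j-1})$ for $1\le j\le J$, and the remaining mass to $A_0$.

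These maps belong to $\mathcal A$ by (2.3). Since $A_\theta=A_J$, we have $\theta\in\Theta$. Furthermore,

$$\sum_A\theta_AR(AY)=R(u_J)+\sum_A\theta_Ad(A,A_J)^2\le R(u_J)+\sum_A\theta_Ad(A,A_0)^2 .$$

The last sum is at most $9T\sum_jm_j\eta_j^2$, and $R(u_J)^{1/2}\le R(u)^{1/2}+T^{1/2}\eta_J$. Now apply Lemma 3.1, noting that $\sum_jm_j^{-1}\log(m_j+2)\le C$. □

THEOREM 3.1. *There are constants $c_0\in(0,1]$ and $C$ such that, for every odd $n$, every $g\in\mathcal P_n$, every $K\in\mathcal K$ and every $b:\mathbb T\to[1/n,1]$ with $\operatorname{sl}(b)\le c_0k^{-4}$,*

$$R(\tilde g)\le\big(1+Ck^{1/3}\operatorname{sl}(b)^{2/3}\big)R(K,b)+C\log\big(kR(K,b)\big).$$

REMARKS. (i) The quantity $R(K,b)$ is the exact finite sample risk, and $K$ and $b$ may depend on $g$ and $n$. The leading factor is at most $1+C\operatorname{sl}(b)^{7/12}$, uniformly over the permitted orders.

(ii) Suppose that only an upper bound $\bar\sigma\ge\sigma$ is known. Use $\bar\sigma$ in the last term of (3.1) and any estimate $\hat\sigma$ in the trace term. Since $|\operatorname{tr}\Delta|\le\sqrt n\|\Delta\|_{\rm HS}$, the negative term in (3.3) shows that the bound persists, with $C$ multiplied by $\bar\sigma^2/\sigma^2$ and with $4nE(\hat\sigma^2/\sigma^2-1)^2$ added.

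PROOF. Write $R=R(K,b)$. Comparison with the identity gives $R(\tilde g)\le n+\gamma$. We may therefore assume that $n$ is large, $R\le n$ and $\log k\le n$.

Put $\delta=\max\{\operatorname{sl}(b),c_0k^{-4}R^{-2}\}$. Replacing $\operatorname{sl}(b)$ by $\delta$ changes the asserted bound by at most a constant. Take $u$ from Lemma 2.3(ii), and apply Lemma 3.3 with

$$T=Ck(R+k),\qquad\eta_0=(\delta/k)^{1/3},\qquad\alpha=\tfrac32,\qquad2^{-J}\le k^{1/2}\eta_0<2^{1-J}.$$

Here $\eta_0\le c_0^{1/3}k^{-5/3}$. For small $c_0$ and $j\le J$,

$$m_j\kappa\eta_j\le C\kappa\eta_0^{1/2}k^{-1/4}\le Cc_0^{1/6}k^{-1/12}\log^2k\le1.$$

Lemma 3.2(i) and (2.2) give

$$H_j\le C2^j\delta R/\eta_0+C\log(kR),\qquad j\le J.$$

In particular, all lengths involved are $O(n)$. Since $(RT)^{1/2}\eta_J\le CT\eta_0^2$ and both series in Lemma 3.3 are geometric, we obtain

$$R(\tilde g)\le R+C\{T\eta_0^2+\delta R/\eta_0+\log(kR)\}.$$

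It remains to note that $k\eta_0^2=\delta/\eta_0=k^{1/3}\delta^{2/3}$ and $k\eta_0\le1$. □

For a fixed kernel and $s>0$, let

$$\mathcal H_s:=\{he^w:\ e/n\le h\le h_0,\ \|w\|_{C^s}\le1\},$$

where $h_0=h_0(K,s)\le1/e$ is a sufficiently small constant.

THEOREM 3.2. *Let $K\in\mathcal K$ and $s\in\mathcal S$. There is $C=C(K,s,\mathcal K,\mathcal S)$ such that, for all odd $n$, all $g\in\mathcal P_n$ and all $b\in\mathcal H_s$,*

$$R(\tilde g)\le R(K,b)+C\rho_s\big(R(K,b)+1\big).$$

PROOF. Put $u=\log b$ and $s'=\min(s,1)$. Then

$$|u(t)-u(t')|\le|t-t'|^{s'}\le(eh_0)^{s'}\big(1+|t-t'|/b(t)\big).$$

So (2.5) holds when $h_0$ is small.

Let $N$ be the larger of $R(K,b)$ and a large constant. As before, we may assume that $N\le n$. By Lemmas 2.3(i) and 3.2(ii), we can take $T=CN$, and $H_j\le C\eta_j^{-1/s}+C\log N$. Choose

$$\eta_0=N^{-s/(2s+1)},\qquad\alpha=1+\frac1{2s},\qquad C'N^{-s'}\le\eta_J<2C'N^{-s'}.$$

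Then $m_j\eta_j\le2(\eta_j^{-1/s}/N)^{1/2}\le1/\kappa$ if $C'$ is large, and all lengths are $O(n)$. Lemma 3.3 bounds the excess risk by a constant times

$$N^{1-s'}+\log N+N^{1/2}\sum_{j=0}^J\eta_j^{1-1/(2s)} .$$

This is $O(\rho_s(N))$ in each of the three cases. □

**4. Lower bounds for arbitrary estimators.** For a class $\mathcal B$ of bandwidth functions, let $R^*(g)=\inf_{b\in\mathcal B}R(K,b)$. The *minimax excess risk* is

$$\rho(K,\mathcal B,N):=\inf_{\bar g}\ \sup_{g\in\mathcal P_n:\ R^*(g)\le N}\{R(\bar g)-R^*(g)\},$$

where the infimum extends over all estimators.

We call $K$ *admissible* if it is a spline kernel, or a standard kernel of class $C^2$ with $0\le\widehat K\le1$. Kernels violating the last condition can be improved even at a constant bandwidth [compare Cline (1988)]. Admissible standard kernels exist for every even order: take $1-\widehat K=(1-\widehat P^2)^{k/2}$, with $P$ a smooth even density of compact support.

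Fix a smooth function $\psi\ne0$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_{pi}(t)=\psi(pt-i)$ for $0\le i<p$.

LEMMA 4.1. *Let $K\in\mathcal K$ be admissible, $N\le n$ and $h=C_2/N$, where $C_2$ is a large constant. Let $a_p\ge0$ be given for a nonempty set of integers $1\le p\le c_2/(kh)$, where $c_2$ is a small constant, and assume that $a:=\sum a_p\le1/k$. Suppose that $\mathcal B$ contains the constant $h$ and all functions $he^w$ with*

$$w=\sum_pa_p\sum_i\pm\psi_{pi}.$$

*Then*

$$\rho(K,\mathcal B,N)\ge c\sum_pa_p(kpN)^{1/2}-Ca^2kN-C,$$

*provided that the right-hand side is positive.*

REMARK. We draw $g$ from a prior under which the constant bandwidth $h$ is essentially the Bayes rule. Knowledge of $g$ still allows one to profit from its local fluctuations. Arguments of this type are common in sequential prediction [Cesa-Bianchi and Lugosi (2006)].

PROOF. Put $\lambda_j=\widehat K(2\pi jh)$ and $\tau_j=\lambda_j(1-\lambda_j)$. Let $g$ be real, centered, stationary and Gaussian, with zero constant term and with Fourier coefficients of variance $\lambda_j/(1-\lambda_j)$ for $j\ne0$. Expectations now include this prior. The number $\bar N=\sum_{j\ne0}\lambda_j$ has the order $1/h$, and the constants can be chosen so that $1\le\bar N\le N/3$.

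(i) *No estimator improves appreciably on $h$.* As a function of $g$, the risk $R(K,h)$ has mean $\bar N+1$ and variance at most $2\bar N$. So the event $\Omega=\{R(K,h)\le3\bar N\}$ has probability at least $1-2/\bar N$. On $\Omega$ we have $R^*(g)\le N$.

The posterior is Gaussian with variances $\lambda_j$, $j\ne0$. Its centered squared norm $W$ has mean $\bar N$ and variance at most $2\bar N$. By the inequality of Anderson (1955), a ball of given radius has the largest posterior probability when it is centered at the posterior mean. Hence every estimator satisfies

$$E[R(\bar g)1_\Omega]\ge E\big[\|\bar g-g\|^2\wedge3\bar N\big]-6\ge E[W\wedge3\bar N]-6\ge ER(K,h)-C. \tag{4.1}$$

(ii) *Expansion of the risk.* Put $r(t,v)=B(t,v)^2+V(e^v)$. For $|v-\log h|\le1/k$ we claim that

$$E(\partial_v^iB)^2\le Ck^{2i-1}/h\quad(i=0,1,2),\qquad|\partial_v^2V(e^v)|\le Ck/h. \tag{4.2}$$

In this range the $i$th derivative in $v$ of $1-\widehat K(2\pi je^v)$ is bounded by $Ck^i(1-\lambda_j)$. Thus $E(\partial_v^iB)^2\le Ck^{2i}\sum\tau_j$. Also $\sum\tau_j\le C/(kh)$. For spline kernels this was shown in the proof of Lemma 2.1, since $k\tau_j=\widehat L(2\pi jh)$ and $kh\le c_2$. For standard kernels it follows from $\tau_j\le\lambda_j$.

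The bound on $V$ follows from $|\partial_v^2V|\le Ck^2\sum\tau_j$ for spline kernels, and from Parseval's identity for standard ones. This proves (4.2), and hence $E|\partial_v^2r|\le Ck/h$.

Let $\dot r(t)=\partial_vr(t,\log h)$. If $|w|\le a$, the Taylor remainder at $t$ is at most $a\int_{-a}^a|\partial_v^2r(t,\log h+x)|\,dx$. Therefore, even if $w$ depends on $g$,

$$ER(K,he^w)\le ER(K,h)+E\int w\dot r+Ca^2k/h. \tag{4.3}$$

(iii) *The linear term.* Put $\mu_j=\widehat M(2\pi jh)$, and let $f_j$ be the Fourier coefficients of $\psi_{pi}$. By (2.4), the variable

$$\zeta_{pi}:=\int\psi_{pi}\dot r=2\int\psi_{pi}B\,(M_h*B)$$

is a centered Gaussian quadratic form, with

$$\operatorname{var}\zeta_{pi}=2\sum_{j,l}(\mu_j+\mu_l)^2\tau_j\tau_l|f_{j-l}|^2 .$$

There is an interval in $(0,3/2]$ of length $c/k$ on which $\widehat K(1-\widehat K)\ge c$ and $\widehat M\ge ck$. For spline kernels take $[1,1+1/k]$. For standard kernels take an interval near $0$, using $\widehat M(0)=k$. This interval contains at least $c/(kh)$ of the points $2\pi jh$.

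Half of $\sum|f_j|^2=c/p$ comes from frequencies $|j|\le Cp$. Restrict $j$ to the middle third of the interval, and $l$ to $|j-l|\le Cp$. For small $c_2$ this gives $\operatorname{var}\zeta_{pi}\ge ck/(hp)$.

Since $E\zeta_{pi}^4\le15(E\zeta_{pi}^2)^2$, Hölder's inequality gives $E|\zeta_{pi}|\ge c(k/(hp))^{1/2}$. Give $\psi_{pi}$ the sign opposite to that of $\zeta_{pi}$. Then (4.3) yields

$$ER^*(g)\le ER(K,h)-c\sum_pa_p(kp/h)^{1/2}+Ca^2k/h.$$

Subtracting this from (4.1) proves the lemma. □

Let $\mathcal B(\delta)$ be the class of all $b:\mathbb T\to[1/n,1]$ with $\operatorname{sl}(b)\le\delta$.

THEOREM 4.1. *Let $K\in\mathcal K$ be admissible and $1\le N\le n$.*

(i) *There are constants, independent of the order, such that*

$$c\,k^{1/3}\delta^{2/3}N\le\rho(K,\mathcal B(\delta),N)\le C\,k^{1/3}\delta^{2/3}N$$

*whenever $\delta\le c_0k^{-4}$ and $k^{1/3}\delta^{2/3}N\ge C\log(kN)$.*

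(ii) *For every $s>0$ and $N\ge N_0(K,s)$,*

$$c\rho_s(N)\le\rho(K,\mathcal H_s,N)\le C\rho_s(N),$$

*with constants depending on $K$ and $s$.*

(iii) *Let $K$ be fixed, and let $N_n\le n$ tend to infinity. Then $\limsup\rho(K,\mathcal B(\delta_n),N_n)/N_n\le0$ if and only if $\delta_n\to0$.*

PROOF. The upper bounds are Theorems 3.1 and 3.2, with $\mathcal S$ chosen to contain $s$. For the lower bounds we apply Lemma 4.1, with $c'$ a small constant.

(i) Take the single value $p=\lfloor k^{1/3}\delta^{2/3}/h\rfloor\ge1$, and $a=c'(ph/k)^{1/2}$. Then $a\le1/k$, and $pkh\le(k^2\delta)^{2/3}\le c_2$ if $c_0$ is small. Moreover,

$$\operatorname{sl}(he^w)\le Chap\le\delta.$$

The lemma gives $\rho\ge cp-C$, which is the assertion.

(ii) Take $a_p=c'p^{-s}$. For $s>1/2$ use the single value $p=\lceil N^{1/(2s+1)}\rceil$. For $s<1/2$ use $p=\lfloor c_2/(kh)\rfloor$. In both cases $\|w\|_{C^s}\le1$, and the lemma gives $c\rho_s(N)$.

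For $s=1/2$ use all powers of $2$ between $N^{1/2}$ and $c_2/(kh)$. Then $\|w\|_{C^{1/2}}\le1$, because

$$\sum_pp^{-1/2}\min(1,p|t-t'|)\le C|t-t'|^{1/2}.$$

The lemma gives $cN^{1/2}\log N-CN^{1/2}$.

(iii) Sufficiency follows from Theorem 3.1. Necessity follows from (i), since $\rho$ is nondecreasing in $\delta$. □

**5. Consequences for specific classes of curves.** Now let $g$ be a function of bounded variation on $\mathbb T$, let $g_n$ be its interpolant, and let the IMSE be measured against $g$ itself. We have

$$\|g-g_n\|\le C\,\mathrm{TV}(g)\,n^{-1/2}. \tag{5.1}$$

To see this, let $f\in\mathcal P_n$ be the Fejér mean of $g$ of degree $(n-1)/2$, and let $\nu$ be the variation measure of $g$. Then $|g(t)-f(t)|\le C\int(1+n|t-x|)^{-1}d\nu(x)$. By Minkowski's inequality, the right-hand side of (5.1) bounds both $\|g-f\|$ and

$$\|g_n-f\|=\Big\{n^{-1}\sum_i(g-f)^2(t_i)\Big\}^{1/2}.$$

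In the following theorem, "piecewise" refers to finitely many arcs, on each of which $g$ has the stated smoothness up to the endpoints. Jumps are permitted.

THEOREM 5.1. *Let $\mathcal K$ contain all spline kernels, and let $\sigma$ be fixed. The estimator $\tilde g$ has the following properties.*

(i) *If $K\in\mathcal K$ and $g$ is piecewise $C^k$, then $\limsup n^{2k/(2k+1)}\mathrm{IMSE}(\tilde g)$ is at most the integral in (1.3).*

(ii) *For every integer $r\ge1$ and every $\Gamma>0$, $\mathrm{IMSE}(\tilde g)=O(n^{-2r/(2r+1)})$ uniformly over $\mathrm{TV}(g^{(r-1)})\le\Gamma$.*

(iii) *If $g$ is piecewise analytic, then $\mathrm{IMSE}(\tilde g)=O(n^{-1}\log^7n)$.*

REMARK. The rate in (ii) is the minimax rate, which linear estimators do not attain [Donoho and Johnstone (1998)]. Part (iii) applies to all seven test curves of Müller and Stadtmüller (1987). We have not tried to optimize the power of the logarithm.

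PROOF. By (5.1) and Lemma 2.1(iii), replacing $g_n$ by $g$ changes the roots of the risks by $O(n^{-1/2})$. In view of Theorem 3.1, it suffices to exhibit suitable $K$ and $b$. Write $B(t)=g(t)-(K_{b(t)}*g)(t)$.

For (i) and (iii), let $d(t)$ be the distance from $t$ to the endpoints of the arcs, and put

$$b_0=1/n+d/\log^6n.$$

Then $\int1/b_0=O(\log^7n)$. Outside a set $E_n$ of measure $O(n^{-1}\log^6n)$ we have $d/b_0\ge\frac12\log^6n$.

(i) Let $\tau$ be smooth and positive, and put $b=\min(\tau n^{-1/(2k+1)},b_0)$. By (1.4), $\operatorname{sl}(b)\to0$. On $E_n$ the bias is bounded. Outside $E_n$, Taylor's formula and the exponential decay of $K$ give, uniformly,

$$|B|\le b^k\big(|\beta_Kg^{(k)}|+o(1)\big)+o(1/n).$$

Also $V(b)\le(\int K^2+o(1))/b$. This gives (1.3) with the chosen $\tau(t)$ in place of the infimum. Now minimize over $\tau$.

(iii) Take $b=b_0$ and the spline kernel of order $k=2\lceil\log n\rceil$. For large $n$, (1.4) gives $\operatorname{sl}(b)\le c_0k^{-4}$. The Taylor polynomial of degree $k-1$ at $t$ differs from $g(t+y)$ by at most $(C|y|/d(t))^k$, for all real $y$. By (2.1),

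$$|B|\le(Ck^2b/d)^k\le1/n\qquad\text{outside }E_n.$$

On $E_n$ we have $|B|\le C\log k$. The integrated variance is $O(n^{-1}\log^7n)$.

(ii) Fix a spline kernel with $k\ge r$ and a small $\delta>0$. Let $\nu$ be the variation measure of $g^{(r-1)}$, extended periodically. Integration by parts gives, for almost all $t$,

$$|B(t)|\le Cb(t)^{r-1}\int_{\mathbb R}e^{-c|t-x|/b(t)}d\nu(x). \tag{5.2}$$

Let $h$ be the smallest power of $2$ with $h\ge n^{-1/(2r+1)}$. Call a dyadic arc $I$ of length $2^{-l}h$, $l\ge0$, *heavy* if $\nu(I)>\Gamma h2^{l/2}$. There are at most $2^{-l/2}/h$ heavy arcs of that length, and none is shorter than $h^3\ge1/n$.

Let $\mathrm w$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$, and put

$$b_I(t)=|I|\exp\mathrm w\big(\delta\operatorname{dist}(t,I)/|I|\big),\qquad b=\min\Big(h,\ \min_{I\text{ heavy}}b_I\Big).$$

Each $b_I$ has slope at most $\delta$, because $e^{\mathrm w(x)}(\mathrm w(x)-\mathrm w(x'))\le x-x'$ for $x'\le x$. The slope condition reads

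$$b(t')\ge b(t)\exp\{-\delta|t-t'|/b(t)\}.$$

Its right-hand side increases with $b(t)$, so the condition is preserved under minima. Thus $\operatorname{sl}(b)\le\delta$. A substitution gives $\int_{\{b_I<h\}}1/b_I\le C(1+l)^2$, and summation over the heavy arcs gives $\int1/b\le C/h$.

Within distance $xb(t)$ of $t$, where $x\ge1$, we have $b\ge b(t)e^{-\delta x}$. Since $b\le|I|$ on a heavy arc $I$, no dyadic arc which meets this neighborhood and is shorter than $b(t)e^{-\delta x}$ can be heavy. Covering the neighborhood by the longest such arcs bounds its $\nu$-measure by

$$Cxe^{3\delta x/2}h\,(h/b(t))^{1/2}.$$

For small $\delta$, (5.2) now yields $B(t)^2\le Ch^{2r+1}/b(t)$. The IMSE is therefore at most $C(h^{2r+1}+1/n)\int1/b=O(h^{2r})$. □

**6. Discussion.** For $s>1/2$, the relative excess risk in Theorem 4.1(ii) is $N^{-2s/(2s+1)}$. This is the familiar rate for estimating a function of smoothness $s$ from $N$ observations. In this sense local bandwidth choice is a second curve estimation problem. Its sample size is $N=n\,\mathrm{IMSE}/\sigma^2$, which is usually far smaller than $n$.

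For $k=2$, $N\asymp n^{1/5}$ and Lipschitz log-bandwidths, the relative price is $n^{-2/15}$, compared with $O(n^{-1/5}\log n)$ for a global bandwidth. So slow a decay is consistent with the simulations of Müller and Stadtmüller (1987), where estimated local bandwidths realized only part of the ideal gain. The lower bounds concern the worst curve with a given ideal risk, and one may do better at a particular smooth curve.

Theorem 3.1 also answers the objection, discussed in that paper, that the smoothness needed to estimate local bandwidths would be better spent on a kernel of higher order. No smoothness is needed, and one estimator competes with both options and with their combination. A higher order does make bandwidth variation of a given slope more expensive, by a factor of exact order $k^{1/3}$.

Some restrictions remain. The condition $\delta\le c_0k^{-4}$ is probably not the weakest possible, since the proof of the lower bound needs only $\delta\le ck^{-2}$. The competing estimators have one order for all $t$. The noise is Gaussian and homoscedastic, and the design is equidistant. Finally, the family $\mathcal A$ is very large, and we have not given an efficient algorithm for computing $\tilde g$.
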